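\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\alg}{\texttt{alg}}
\newcommand{\NR}{\mathrm{NRegret}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Time-consistent Regret in Risk-sensitive Reinforcement Learning:\\
A Characterization of the Learnable Lipschitz Dynamic Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning with a dynamic risk measure, and evaluate the whole learning process by that same risk measure, as time consistency requires. For every Lipschitz dynamic risk measure, convex or not, we determine the limiting minimax regret per episode exactly, and we give a static condition that is necessary and sufficient for it to vanish. A concave risk measure satisfies the condition if and only if it is coherent. For all positively homogeneous or convex risk measures, a single algorithm has $\sqrt K$ regret over $K$ episodes, polynomial in the horizon and free of Lipschitz constants. For coherent risk measures, however, every successful learner must also be a no-regret learner for the expected reward. We characterize when the new regret and the usual regret can both be sublinear. Among concave risk measures, this happens only for the mean.
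\end{abstract}

\section{Introduction}
A dynamic risk measure (DRM) values a stream of rewards by applying a static risk measure recursively, once for each transition \citep{rus}. Its main appeal in reinforcement learning (RL) is time consistency. \citet{liang} developed a regret theory for the broad class of Lipschitz DRMs. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, their bound is $\tO(H^2S\sqrt{AK})$ for the mean, and in general it carries a product of about $H$ Lipschitz constants. For the conditional value at risk (CVaR), an exponential factor is unavoidable \citep{du}. This factor is commonly regarded as the price of learning under risk sensitivity.

The regret in these works uses the risk measure to score each policy, but treats the randomness of the data by expectation or by a high-probability bound. Yet the data and the rewards come from the same transitions. For a time-consistent agent, a learning algorithm is one history-dependent strategy lasting $KH$ steps, and its value is given by the same recursion run over all of them. We call the shortfall of this value, relative to an agent who knows the model, the \emph{nested regret}. For the mean it is the ordinary expected regret. We ask what learning costs a risk-sensitive agent by its own standard.

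The distinction matters already for CVaR at level $1/2$. Suppose that each episode offers either a sure reward $1/4$ or a coin that pays $1$ with probability $3/4$. CVaR reweights the coin to a fair one, so the coin is worth $1/2$ and is optimal. The nested value of an algorithm is then at most its expected reward when all tosses are fair. On fair tosses, an algorithm with small usual regret estimates the CVaR of the coin to be $0$ and takes the sure reward. It counts the risk twice, and loses $1/4$ per episode.

Two obstacles stand in the way of a general theory. The nested value is not an expectation, so confidence bounds under the true model do not control it. Moreover, a Lipschitz risk measure need not be concave, so there is no dual representation by worst-case models. We replace both tools by \emph{risk sharing}. Each candidate model is treated as an agent who believes that model, and the agents trade bets on the next state. The cost of learning turns out to be exactly the part of the value of knowing the model that such trades cannot replace.

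Our contributions are the following.

\textbf{1.} For every Lipschitz DRM and every compact class of Markov decision processes (MDPs), the minimax nested regret is $KG+o(K)$, where $G$ is a one-episode risk-sharing gap (Theorem \ref{thm:minimax}).

\textbf{2.} We characterize the Lipschitz risk measures that admit sublinear nested regret, and those that admit it together with sublinear usual regret (Theorem \ref{thm:char}). Among concave risk measures, the first class consists of the coherent ones (Theorem \ref{thm:concave}), and the second of the mean alone (Theorem \ref{thm:neutral}).

\textbf{3.} One deterministic algorithm, which is not told the risk measure, has nested regret $\tO(H^2S\sqrt{AK})$ for all positively homogeneous and all convex risk measures (Theorem \ref{thm:upper}).

\textbf{4.} For any fixed coherent Lipschitz risk measure, a uniform bound on nested regret implies the same bound on risk-neutral regret (Theorem \ref{thm:neutral}).

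\subsection{Related Work}
\paragraph{Regret bounds with DRMs.} The usual regret was bounded by \citet{fei} for the entropic risk measure (ERM), by \citet{du} for CVaR, by \citet{xu} for optimized certainty equivalents (OCE), and by \citet{liang} for Lipschitz DRMs. We take the model and the class of risk measures from the last paper.

\paragraph{Risk of the learning process.} \citet{sani} and \citet{cassel} apply a static criterion to the empirical distribution of all rewards in a bandit. \citet{simchi} study the tails of the regret, which are closely tied to its entropic risk. \citet{besbes} let CVaR cover the sample as well as the future demand in a newsvendor problem, and find that empirical optimization can fail to be consistent. This is similar in spirit to the example above. \citet{cohen} prove an index theorem under time-consistent nonlinear expectations. We know of no earlier characterization of learnability under a nested risk measure.

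\paragraph{Robust MDPs and games.} For a coherent risk measure, duality turns nested regret into regret against the value of a robust MDP whose adversary also generates the data. In such models \citet{tian} obtained the rate $K^{2/3}$ and \citet{appel} the rate $\sqrt K$; see \citet{liu} for simultaneous moves. We therefore do not claim the $\sqrt K$ rate as new in the coherent case. The idea of letting hypotheses bet comes from \citet{appel} and from game-theoretic probability \citep{shafer}.

\paragraph{Risk sharing.} Syndicates of agents with different beliefs go back to \citet{wilson}, and the convolution of risk measures to \citet{barrieu}. We connect them to learning through the approachability argument of \citet{blackwell}.

Section \ref{sec:pre} sets up the problem, Section \ref{sec:alg} describes two algorithms, and Section \ref{sec:main} states the results. Section \ref{sec:pf} proves Theorem \ref{thm:minimax}, and Section \ref{sec:con} concludes. The remaining proofs are in the appendices.

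\section{Preliminaries}
\label{sec:pre}
\paragraph{Notations.} For a vector $Y$ and a probability vector $P$ on the same finite set, $PY$ is the mean of $Y$ under $P$, and $\rho(Y,P)$ is the value of $\rho$ at the law of $Y$ under $P$. Inequalities between vectors are coordinatewise, and $z_+=\max\{z,0\}$.

\paragraph{Lipschitz risk measures.} The following is assumed throughout.
\begin{assumption}
\label{asp}
Each risk measure is a real function of finitely supported distributions on $\bR$. It is monotone and translation-invariant, and satisfies $\rho(0)=0$. On every bounded interval it is Lipschitz with respect to the supremum distance between distribution functions.
\end{assumption}
Lipschitz continuity in the Wasserstein distance implies the last condition. The regularity that we use is only
\begin{equation}
\label{eq:cont}
|\rho(Y,P)-\rho(Y',P)|\le\|Y-Y'\|_\infty,\qquad (Y,P)\mapsto\rho(Y,P)\ \text{is continuous}.
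\end{equation}
We call $\rho$ concave, convex or positively homogeneous if $\rho(\cdot,P)$ is so for every $P$. It is \emph{coherent} if it is concave and positively homogeneous. We also define
\[
\rho^\flat(Y,P)\triangleq\inf_{t\ge1}\rho(tY,P)/t ,
\]
which is monotone and translation-invariant, with $\rho^\flat(0)=0$. If $\rho$ is positively homogeneous or convex, then $\rho^\flat=\rho$. If $\rho$ is concave, the infimum is the limit as $t\to\infty$, so $\rho^\flat$ is coherent.

\paragraph{Episodic MDP.} An MDP $M$ has states $\cS$, actions $\cA$, kernels $P_h(s,a)$, known rewards $r_h(s,a)\in[0,1]$ and an initial state $s_1$. We put $P_H(s,a)=\delta_{s_1}$, so the last step restarts the episode. The optimal values are
\[
V^*_h(s)=\max_a\{r_h(s,a)+\rho_h(V^*_{h+1},P_h(s,a))\},\qquad V^*_{H+1}=0 .
\]
Fixing $a=\pi_h(s)$ defines $V^\pi$, and replacing $\rho_h$ by $\rho_h^\flat$ defines $V^\flat$. A superscript $M$ indicates the model. A \emph{class} $\cC$ is a nonempty compact set of MDPs that differ only in their kernels, for example the set of all kernels.

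\paragraph{Regret.} For an algorithm that runs policy $\pi^k$ in episode $k$, the usual regret is $\Reg(\alg,M,K)=\sum_k\big(V^*_1(s_1)-V_1^{\pi^k}(s_1)\big)$.

More generally, an algorithm maps each history, together with a fresh coin toss, to an action. For a history $\omega$ that ends in state $s$ at step $h$ of episode $k$, let
\begin{equation}
\label{eq:J}
J^k_h(\omega)=\bE_{\mathrm{coin}}\Big[r_h(s,a)+\rho_h\big(J^k_{h+1}(\omega,\mathrm{coin},a,\cdot),P_h(s,a)\big)\Big],
\end{equation}
where $a$ is the chosen action, $J^k_{H+1}=J_1^{k+1}$ and $J_1^{K+1}=0$. The \emph{nested value} is $J(\alg,M,K)\triangleq J^1_1$. Backward induction gives $J^k_h\le V^*_h(s)+(K-k)V^*_1(s_1)$, with equality for the optimal policy. We therefore define
\[
\NR(\alg,M,K)\triangleq KV_1^*(s_1)-J(\alg,M,K),\qquad
R_K(\cC)\triangleq\inf_{\alg}\sup_{M\in\cC}\NR(\alg,M,K).
\]
Algorithms may depend on $K$, $\cC$ and the risk measures. Ours are deterministic, and the coins only make the lower bounds stronger. We call $\rho$ \emph{learnable} if, with $\rho_h=\rho$ at all steps, $R_K(\cC)=o(K)$ for every class $\cC$.

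\paragraph{Risk sharing.} Let $w$ be a Borel probability measure on $\cC$. Regard it as a syndicate whose member $M$ believes the model $M$. The syndicate values a payoff $X\in(-\infty,\infty]^{\cS}$ by dividing it optimally:
\begin{equation}
\label{eq:share}
\sigma^w_{h,s,a}(X)\triangleq\sup\Big\{\int\rho_h\big(Y^M,P^M_h(s,a)\big)\,dw\ :\ \int Y^M dw\le X\Big\}.
\end{equation}
The supremum is over bounded Borel maps $M\mapsto Y^M\in\bR^{\cS}$, and may be $+\infty$. Define $W^w_h\in[0,\infty]^{\cS}$ by
\[
W^w_h(s)=\max_a\{r_h(s,a)+\sigma^w_{h,s,a}(W^w_{h+1})\},\qquad W^w_{H+1}=0 .
\]
The \emph{risk-sharing gap} of the class is
\[
G(\cC)\triangleq\sup_w\Big\{\int V_1^{*,M}(s_1)\,dw-W^w_1(s_1)\Big\}.
\]
In the first term each member follows its own optimal policy. In the second, all members follow one policy but may trade. Point masses show that $G(\cC)\ge0$.

\section{Algorithm}
\label{sec:alg}
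Both algorithms place fictitious bets. The bets do not change the rewards, and serve only to update weights.

\subsection{\texttt{RS-DRM}}
A \emph{plan} consists of a policy $\pi$ and, for each $(h,s)$, a continuous map $M\mapsto\zeta^M_{h,s}\in\bR^{\cS}$ with
\[
\rho_h\big(\zeta^M_{h,s},P^M_h(s,\pi_h(s))\big)=0 .
\]
Thus each member regards its own bet as fair. For a state sequence $\tau=(s_1,\dots,s_{H+1})$, the \emph{score} of $M$ under the plan is
\begin{equation}
\label{eq:score}
\ell(\tau,M)=V_1^{*,M}(s_1)-\sum_{h=1}^H r_h(s_h,\pi_h(s_h))+\sum_{h=1}^H\zeta^M_{h,s_h}(s_{h+1}).
\end{equation}
It is continuous in $M$. The risk-sharing algorithm \texttt{RS-DRM} runs exponential weights on the scores. Its inputs are constructed in Section \ref{sec:pf}.

\begin{algorithm}[ht]
\caption{\texttt{RS-DRM}}
\label{alg:rs}
\begin{algorithmic}[1]
\State Input: $K$, a finite list of plans, and a finite set $\cN\subseteq\cC$
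\State Initialize $w$ to be uniform on $\cN$
\For{$k=1:K$}
\State Choose a plan from the list that minimizes $\max_\tau\sum_{M\in\cN}w(M)\ell(\tau,M)$
\State Run its policy and observe $\tau^k$
\State Update $w(M)\propto w(M)\exp\big(\ell(\tau^k,M)/\sqrt K\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{\texttt{IVI}}
Index value iteration (\texttt{IVI}) uses one kind of trade: the most optimistic members buy the entire payoff. It needs neither the risk measure nor an estimate of the kernel.

Let $\Gamma_h=\{0,\frac1K,\frac2K,\dots,H+1-h\}$ and $\Theta_h=\Gamma_h^{\cS}\times\Gamma_{h+1}^{\cS}\times\cA^{\cS}$. A hypothesis $\theta=(u,v,f)\in\Theta_h$ asserts that action $f(s)$ is worth at least $u(s)$ when the next values are $v$. Set
\[
\iota=\log\big(A(KH+1)^2\big),\qquad \eta=\frac1{2H}\sqrt{\frac{\iota}{AK}},\qquad \kappa=2\eta H^2 .
\]
The index in Algorithm \ref{alg:ivi} has the form of the reservation price of \citet{weitzman}. The credit $g_\theta$ favors optimistic hypotheses, as in \citet{zhang}.

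\begin{algorithm}[ht]
\caption{\texttt{IVI}}
\label{alg:ivi}
\begin{algorithmic}[1]
\State Initialize $w_h$ to be uniform on $\Theta_h$ for each $h$, and $\hat V_{H+1}\leftarrow0$
\For{$k=1:K$}
\For{$h=H:1$}
\State $q_\theta(s)\leftarrow u(s)-\max_{s'}\big(v(s')-\hat V_{h+1}(s')\big)_+$ for each $\theta=(u,v,f)\in\Theta_h$
\State $I_h(s,a)\leftarrow\min\big\{z\ge0:\sum_{\theta:f(s)=a}w_h(\theta)(q_\theta(s)-z)_+\le\kappa\big\}$
\State $\hat V_h(s)\leftarrow\max_aI_h(s,a)$ and $g_\theta\leftarrow\max_s\big(q_\theta(s)-\hat V_h(s)\big)_+$
\EndFor
\For{$h=1:H$}
\State Take $a_h\in\arg\max_aI_h(s_h,a)$ and observe $y_h=r_h(s_h,a_h)+\hat V_{h+1}(s_{h+1})$
\State $E\leftarrow\{\theta\in\Theta_h:f(s_h)=a_h,\ q_\theta(s_h)>\hat V_h(s_h)>0\}$
\State $\zeta_\theta\leftarrow(y_h-q_\theta(s_h))/w_h(E)$ for $\theta\in E$, and $\zeta_\theta\leftarrow0$ otherwise
\State Update $w_h(\theta)\propto w_h(\theta)\exp\big(\eta(g_\theta+\zeta_\theta)\big)$
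\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\label{sec:main}
\subsection{General Lipschitz Risk Measures}
\begin{theorem}[Minimax nested regret]
\label{thm:minimax}
For all risk measures $(\rho_h)$ satisfying Assumption \ref{asp} and every class $\cC$,
\[
R_K(\cC)\ge K\,G(\cC)\ \text{ for all }K,\qquad\text{and}\qquad\lim_{K\to\infty}\frac{R_K(\cC)}K=G(\cC).
\]
\end{theorem}

The characterization involves two static conditions. Both are required for all probability vectors $P,Q$ on a common finite set. The first is
\begin{equation}
\tag{B}\label{eq:B}
\sup_{\lambda Y+(1-\lambda)Z=X}\big\{\lambda\rho(Y,P)+(1-\lambda)\rho(Z,Q)\big\}\ \ge\ \rho(X,P)\qquad\text{for all $X$ and $\lambda\in(0,1)$.}
\end{equation}
It says that two agents who can trade value a payoff at least as highly as the more optimistic of them, however small that agent's weight. For the second, let $b(P,Q)\triangleq\sup_Y\{\rho(Y,P)-QY\}\in[0,\infty]$. This is the most that an agent who believes $P$ can gain by buying a payoff at the prices $Q$. The condition is
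\begin{equation}
\tag{C}\label{eq:C}
b(P,Q)<\infty\quad\Longrightarrow\quad\rho(\cdot,P)\le\rho(\cdot,Q)\ \text{ and }\ b(P,Q)\ge b(Q,Q).
\end{equation}

\begin{theorem}[Characterization]
\label{thm:char}
Let $\rho$ satisfy Assumption \ref{asp}.
\begin{enumerate}
\item[(i)] $\rho$ is learnable if and only if \eqref{eq:B} holds. If \eqref{eq:B} fails, then $R_K(\cC)=\Omega(K)$ for a class of two MDPs with two actions.
\item[(ii)] Every class admits algorithms whose nested regret and expected usual regret are both $o(K)$, uniformly over the class, if and only if \eqref{eq:B} and \eqref{eq:C} hold.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem}
If $\rho^\flat=\rho$, then \eqref{eq:B} holds with $Y=X/\lambda$ and $Z=0$. If $\rho$ is at least the mean minus a constant, then both conditions hold, because both suprema are infinite for $P\ne Q$. For example, let $U_\beta(X)=\beta^{-1}\log\bE e^{\beta X}$ be the ERM with $\beta<0$. Then $\max\{U_\beta(X),\bE X-1\}$ is learnable, although it is risk-averse and has $\rho^\flat\ne\rho$.
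\end{remark}

\begin{theorem}[Nested regret upper bound]
\label{thm:upper}
For every MDP and all $(\rho_h)$ simultaneously,
\[
J(\texttt{IVI},M,K)\ \ge\ KV_1^\flat(s_1)-4H^2S\sqrt{AK\iota}-H .
\]
In particular, if each $\rho_h$ is positively homogeneous or convex, the nested regret of \texttt{IVI} is at most $4H^2S\sqrt{AK\iota}+H$.
\end{theorem}
The proof does not use Lipschitz continuity, so the bound also covers the value at risk.

\subsection{Concave Risk Measures}
Fix $S$ and $H$. Let $G_A$ be the supremum of $G(\cC)$ over classes with $A$ actions. Let $D$ be the supremum of $V_1^*(s_1)-V_1^\flat(s_1)$ over MDPs with one action.

\begin{theorem}[Coherence is necessary]
\label{thm:concave}
If every $\rho_h$ is concave, then $G_A\le D$ and $\lim_{A\to\infty}G_A=D$. A concave risk measure is learnable if and only if it is coherent.
\end{theorem}
With many actions, the worst-case cost of learning is thus the cost of replacing $\rho$ by the coherent risk measure $\rho^\flat$, and \texttt{IVI} attains it. For the ERM with $\beta<0$, $\rho^\flat$ is the minimum over the support.

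\begin{theorem}[Risk-neutral behavior is necessary]
\label{thm:neutral}
Let every $\rho_h$ be coherent. For every MDP $M'$ there is an MDP $M$, differing only in its kernel, such that for all algorithms and all $K$,
\begin{equation}
\label{eq:neutral}
\NR(\alg,M,K)\ \ge\ K\max_\pi\bE_{\pi,M'}\Big[\sum_{h}r_h\Big]-\bE_{\alg,M'}\Big[\sum_{k,h}r^k_h\Big].
\end{equation}
If $\rho_h=\rho$ is not the mean, there are $\Delta>0$ and MDPs $M,M'$ with $A=H=2$ such that every algorithm satisfies
\[
\NR(\alg,M,K)+\bE[\Reg(\alg,M',K)]\ge\Delta K .
\]
\end{theorem}

\begin{table}[ht]
\centering
\caption{Consequences for common Lipschitz risk measures}
\label{tab}
\begin{tabular}{lcc}
\toprule
Risk measure & Worst-case nested regret & Both regrets sublinear\\
\midrule
Mean & $\tilde\Theta(\sqrt K)$ & yes\\
CVaR, and every other coherent one & $\tilde\Theta(\sqrt K)$ & no\\
Spectral or distortion, concave or not & $\tO(\sqrt K)$ & iff \eqref{eq:C}\\
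ERM with $\beta<0$, non-coherent concave OCE & $\Theta(K)$ & no\\
ERM with $\beta>0$, and every other convex one & $\tO(\sqrt K)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparisons and Discussions.}
Table \ref{tab} applies the theorems to the families listed by \citet{liang}. The bound in Theorem \ref{thm:upper} has the order that their bound has for the mean. It concerns a different regret, so it does not contradict the lower bound $\Omega(\sqrt{AK/\alpha^{H-1}})$ of \citet{du} for CVaR at level $\alpha$. The exponential factor is the price of converging to the risk-sensitive optimal policy. A coherent agent does not have to pay it in order to approach its optimal nested value.

In fact such an agent cannot do both. By Theorem \ref{thm:neutral}, every algorithm with sublinear usual regret has linear nested regret under each coherent Lipschitz risk measure other than the mean. This includes \texttt{UCBVI-DRM} and \texttt{OVI-DRM} \citep{liang} and, for CVaR, the algorithms of \citet{du} and \citet{xu}.

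\citet{appel} observe that a learner that succeeds on all robust models must exploit benign environments. Inequality \eqref{eq:neutral} forces this even when the risk measure is fixed and known. It also transfers risk-neutral lower bounds. \citet{domingues} show that the minimax expected regret is $\Omega(\sqrt{H^3SAK})$ when $A\ge2$, $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d$, $H\ge3d$ and $K\ge HSA$. The same bound therefore holds for the nested regret of every coherent Lipschitz DRM, with a constant that does not depend on the risk measure.

\section{Proof of Theorem \ref{thm:minimax}}
\label{sec:pf}
\paragraph{Step 1: lower bound.}
Fix an algorithm and a measure $w$ with $W^w_1(s_1)<\infty$. We claim that for every history $\omega$ ending in $s$,
\[
\int J_h^{k,M}(\omega)\,dw\le W^w_h(s)+(K-k)W_1^w(s_1).
\]
Argue backward in time. Given the history and the coin, the action $a$ is the same in all models. By the induction hypothesis,
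\[
Y^M=J^{k,M}_{h+1}(\omega,\mathrm{coin},a,\cdot)-(K-k)W_1^w(s_1)
\]
is feasible in \eqref{eq:share} for $X=W^w_{h+1}$. (For $h=H$ only the coordinate $s_1$ matters.) Integrating \eqref{eq:J} proves the claim. Hence
\[
\int\NR(\alg,M,K)\,dw\ge K\Big(\int V_1^{*,M}(s_1)\,dw-W_1^w(s_1)\Big),
\]
and $R_K(\cC)\ge KG(\cC)$.

\paragraph{Step 2: construct a plan for each syndicate.}
\begin{lemma}
\label{lem:plan}
For every $w$ and every real $u<W_1^w(s_1)$ there is a plan such that, for all $\tau$,
\[
\sum_h\int\zeta^M_{h,s_h}(s_{h+1})\,dw<\sum_hr_h(s_h,\pi_h(s_h))-u .
\]
\end{lemma}
\begin{proof}
We construct real vectors $U_h<W^w_h$ forward in $h$. Let $U_1$ equal $u$ at $s_1$ and $-1$ elsewhere. Given $U_h$ and a state $s$, the definition of $W^w_h(s)$ provides an action $a=\pi_h(s)$ and a bounded Borel map $Y_{h,s}$ with
\[
\int Y^M_{h,s}\,dw\le W^w_{h+1},\qquad r_h(s,a)+\int\rho_h\big(Y^M_{h,s},P^M_h(s,a)\big)\,dw>U_h(s).
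\]
Subtracting a small constant from $Y_{h,s}$ makes both inequalities strict. Continuous functions are dense in $L^1(w)$, so by \eqref{eq:cont} we may take $Y_{h,s}$ continuous. Let $U_{h+1}$ be the coordinatewise maximum over $s$ of $\int Y^M_{h,s}dw$, and put $\zeta^M_{h,s}=Y^M_{h,s}-\rho_h(Y^M_{h,s},P^M_h(s,a))$. This defines a plan, and
\[
\int\zeta^M_{h,s}(s')\,dw<U_{h+1}(s')-U_h(s)+r_h(s,a)\qquad\text{for all }s'.
\]
Sum along $\tau$ and use $U_{H+1}<0$.
\end{proof}
Fix $\epsilon>0$ and take $u=\int V_1^{*,M}(s_1)dw-G(\cC)-\epsilon$. We obtain, for every $w$, a plan with $\max_\tau\int\ell(\tau,M)\,dw<G(\cC)+\epsilon$.

\paragraph{Step 3: pass from averages to every model.}
The next lemma is a form of Blackwell's argument.
\begin{lemma}
\label{lem:app}
Let $\Theta$ be a compact metric space, and let each plan have scores $\ell(\tau,\cdot)$ that are continuous on $\Theta$. Suppose that every Borel probability measure $w$ on $\Theta$ has a plan with $\max_\tau\int\ell(\tau,\cdot)\,dw<\gamma$. Then for each $\epsilon>0$ there are a finite list of plans, a finite set $\cN\subseteq\Theta$ and a constant $C_\epsilon$, all independent of $K$, such that the plans chosen by Algorithm \ref{alg:rs} satisfy
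\[
\sum_{k=1}^K\ell^k(\tau^k,\theta)\le K(\gamma+\epsilon)+C_\epsilon\sqrt K\qquad\text{for all $\theta\in\Theta$ and all $\tau^1,\dots,\tau^K$.}
\]
\end{lemma}
\begin{proof}
The measures $w$ for which a given plan satisfies the strict inequality form a weakly open set. The probability measures on $\Theta$ are weakly compact, so a finite list of plans serves all $w$. The scores of these plans are finitely many continuous functions, bounded in absolute value by some $B$. Choose a finite $\cN$ such that every $\theta$ has a point of $\cN$ at which all these functions differ from their values at $\theta$ by at most $\epsilon$.

With $\eta=K^{-1/2}$, Hoeffding's lemma bounds the logarithm of each normalizing constant in the update by $\eta\gamma+\eta^2B^2/2$. The final weights are at most $1$. Hence $\sum_k\ell^k(\tau^k,\theta)\le K\gamma+(\log|\cN|+B^2/2)\sqrt K$ for $\theta\in\cN$, and the lemma follows.
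\end{proof}

\paragraph{Step 4: putting together.}
\begin{lemma}
\label{lem:bet}
Fix a deterministic algorithm and an MDP $M$, and number the steps $t=1,\dots,KH$. Suppose that the history before each transition determines a vector $\zeta_t$ with $\rho_h(\zeta_t,P_h(s_t,a_t))\ge0$. If $\sum_tr_t\ge c+\sum_t\zeta_t(s_{t+1})$ on every path, then $J(\alg,M,K)\ge c$.
\end{lemma}
\begin{proof}
We show that $J_t\ge c+\sum_{j<t}(\zeta_j(s_{j+1})-r_j)$. For $t=KH+1$ this is the hypothesis. If it holds at $t+1$, then \eqref{eq:J}, monotonicity and translation invariance give it at $t$, with the additional nonnegative term $\rho_h(\zeta_t,P_h(s_t,a_t))$. Take $t=1$.
\end{proof}
Apply Lemma \ref{lem:app} with $\Theta=\cC$ and $\gamma=G(\cC)+\epsilon$. By \eqref{eq:score}, each $M\in\cC$ satisfies the hypothesis of Lemma \ref{lem:bet}, using its own bets, with
\[
c=KV_1^{*,M}(s_1)-K(G(\cC)+2\epsilon)-C_\epsilon\sqrt K .
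\]
Thus $\limsup_KR_K(\cC)/K\le G(\cC)+2\epsilon$ for every $\epsilon>0$. \qed

\section{Conclusions}
\label{sec:con}
We determined the asymptotic cost of learning when a Lipschitz DRM is applied to the learning process itself, and characterized the risk measures for which that cost vanishes. Within the concave class, coherence is exactly what makes learning possible. For every coherent risk measure other than the mean, a successful learner cannot also converge to the risk-sensitive optimal policy in all MDPs.

Our results are statistical. \texttt{RS-DRM} relies on compactness, and \texttt{IVI} takes time exponential in $S$. Theorem \ref{thm:minimax} gives no rate for the remainder $R_K(\cC)-KG(\cC)$. Finding that rate for general concave risk measures, and extending the characterization to function approximation, are natural next steps.

\appendix
\section{Auxiliary Facts}
\begin{lemma}
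\label{lem:mean}
If $\rho$ is concave, then $\rho(Y,P)\le PY$. If $\rho$ is convex, then $\rho(Y,P)\ge PY$.
\end{lemma}
\begin{proof}
For rational $P$, realize the law of $Y$ on a finite set with the uniform distribution. The cyclic shifts of the resulting vector all have that law, and their average is the constant $PY$. Apply concavity or convexity, and extend to all $P$ by continuity.
\end{proof}

\begin{lemma}
\label{lem:dom}
Let $M,M'$ differ only in their kernels $P,P'$. Suppose that $\rho_h(Y,P_h(s,a))\le P'_h(s,a)Y+e_h(s,a)$ for all $h,s,a,Y$. Then
\[
J(\alg,M,K)\le\bE_{\alg,M'}\sum_{k,h}(r_h+e_h)(s^k_h,a^k_h).
\]
\end{lemma}
\begin{proof}
Insert the inequality in \eqref{eq:J} and use backward induction.
\end{proof}

\paragraph{The gamble MDP.}
Let $X\in\bR^n$ and $c\in[\min X,\max X]$. After adding the same constant to both, assume that $X\in[0,H-1]^n$ for an integer $H\ge2$. The MDP $M(X,c,P)$ has the initial state, $n$ outcome states and one safe state. The first step pays nothing. Its \emph{risky} action leads to outcome $i$ with probability $P_i$, and its \emph{safe} action leads to the safe state. The state then stays fixed until the episode ends. Each later step pays $X_i/(H-1)$ in outcome $i$ and $c/(H-1)$ in the safe state. The two actions are therefore worth $\rho(X,P)$ and $c$.

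\section{Proof of the Characterization (Theorem \ref{thm:char})}
\subsection{Part (i)}
\paragraph{Step 1: necessity.}
Suppose that the supremum in \eqref{eq:B} equals $c<\rho(X,P)$. The split $Y=Z=X$ shows that $c\ge\min X$ and $P\ne Q$. Let $\cC$ consist of $M(X,c,P)$ and $M(X,c,Q)$, and give them weights $\lambda$ and $1-\lambda$. At a deterministic transition to $s'$, the functional \eqref{eq:share} is evaluation at $s'$. Hence the syndicate values both first actions at $c$, and
\[
G(\cC)\ge\lambda\rho(X,P)+(1-\lambda)c-c>0 .
\]
Theorem \ref{thm:minimax} gives linear nested regret.

\paragraph{Step 2: from two agents to any syndicate.}
For a Borel probability measure $\mu$ on a probability simplex, let
\[
\sigma^\mu(X)=\sup\Big\{\int\rho(Y^p,p)\,d\mu(p):\int Y^pd\mu(p)\le X\Big\},
\]
over bounded Borel $Y$. Say that $\mu$ \emph{covers} $P$ if $\sigma^\mu(X)\ge\rho(X,P)$ for all real vectors $X$.
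\begin{lemma}
\label{lem:cover}
Under \eqref{eq:B}, every $\mu$ covers every point of its support.
\end{lemma}
\begin{proof}
\emph{Merging.} Let $\mu_1,\mu_2$ be mutually singular and cover $P,Q$ respectively. Let $\mu=\lambda\mu_1+(1-\lambda)\mu_2$ with $0<\lambda<1$. Allocations for $\mu_1$ and $\mu_2$ can be pasted together, so
\[
\sigma^\mu(\lambda Y+(1-\lambda)Z)\ge\lambda\rho(Y,P)+(1-\lambda)\rho(Z,Q).
\]
By \eqref{eq:B}, $\mu$ covers $P$, and by symmetry it covers $Q$.

\emph{Atomless measures.} Let $\mu$ be atomless. Fix $P$ in its support, $X$ and $\epsilon>0$, and write $v=\rho(X,P)$. The open set $E=\{p:\rho(X,p)>v-\epsilon\}$ has mass $\lambda>0$. If $\lambda=1$, the allocation $Y^p=X$ has value at least $v-\epsilon$.

Otherwise draw $p\sim\mu(\cdot|E)$ and $q\sim\mu(\cdot|E^c)$ independently. Enumerate the splits $\lambda Y_j+(1-\lambda)Z_j=X$ with $Y_j$ rational. By \eqref{eq:B} and \eqref{eq:cont} there is a first index $j=j(p,q)$ with
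\[
\lambda\rho(Y_j,p)+(1-\lambda)\rho(Z_j,q)>v-\epsilon ,
\]
and this index is Borel. Use this split if $j\le m$, and the split $(X,X)$ otherwise. For large $m$ the expected value of the chosen split $(Y,Z)$ exceeds $v-2\epsilon$. Let $(\mathbf p,\mathbf Y)$ equal $(p,Y)$ with probability $\lambda$ and $(q,Z)$ otherwise, independently of $(p,q)$. Then $\mathbf p\sim\mu$, the vector $\mathbf Y$ takes finitely many values, $\bE\mathbf Y=X$, and $\bE\rho(\mathbf Y,\mathbf p)>v-2\epsilon$.

We remove the randomization as in \citet{dww}. Partition the simplex into finitely many Borel cells on each of which $\rho(y,\cdot)$ varies by at most $\epsilon$, for every value $y$ of $\mathbf Y$. Since $\mu$ is atomless, each cell $F$ splits into sets $F_y$ with $\mu(F_y)=\Pr(\mathbf p\in F,\mathbf Y=y)$. The allocation that equals $y$ on $F_y$ integrates to $X$ and has value at least $v-3\epsilon$. So $\mu$ covers $P$.

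\emph{General measures.} A point mass covers its own point. Let $\mu_m$ be $\mu$ with all but its first $m$ atoms removed, renormalized, and let $t_m\to0$ be the removed mass. By repeated merging, $\mu_m$ covers every point of its support. Giving $X$ to the removed atoms shows that
\[
\sigma^\mu(X)\ge(1-t_m)\sigma^{\mu_m}(X)+t_m\min X .
\]
The supports of the $\mu_m$ increase to a dense subset of the support of $\mu$. Let $m\to\infty$ and use the continuity of $\rho(X,\cdot)$.
\end{proof}

\paragraph{Step 3: sufficiency.}
Let $M$ be in the support of $w$. Then $P^M_h(s,a)$ is in the support of the image $\mu$ of $w$ under $M'\mapsto P^{M'}_h(s,a)$. By Lemma \ref{lem:cover}, $\sigma^w_{h,s,a}\ge\sigma^\mu\ge\rho(\cdot,P^M_h(s,a))$ on real vectors. Monotonicity and backward induction give $W^w_h\ge V_h^{*,M}$. Hence $G(\cC)=0$, and Theorem \ref{thm:minimax} applies. \qed

\subsection{Part (ii)}
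\paragraph{Step 1: necessity.}
Condition \eqref{eq:B} is necessary by part (i). Suppose that \eqref{eq:C} fails at $P,Q$, and write $b=b(P,Q)<\infty$. For $X$ and $c$ chosen below, let $n$ be the expected number of risky plays in $M(X,c,Q)$. Lemma \ref{lem:dom} gives
\[
J(\alg,M(X,c,P),K)\le(K-n)c+n(QX+b).
\]
Assume that the expected usual regret in $M(X,c,Q)$ is $o(K)$.

If $\rho(X,P)>\rho(X,Q)$ for some $X$, take $c$ strictly between these numbers. Then $n=o(K)$, so $J\le Kc+o(K)$, whereas the optimal value of $M(X,c,P)$ exceeds $c$.

If instead $b<b(Q,Q)$, choose $X$ and $c$ with $QX+b<c<\rho(X,Q)$. Then $n=K-o(K)$, so $J\le K(QX+b)+o(K)$, whereas the optimal value is at least $c$. In both cases the nested regret is linear.

\paragraph{Step 2: a syndicate with two types of members.}
Assume \eqref{eq:B} and \eqref{eq:C}, and let $\Theta=\cC\times\{1,2\}$. Members of type 1 are as before. A member $(M,2)$ uses the mean in place of $\rho$ to decide whether a bet is fair. Its score is
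\[
V_1^{*,M}(s_1)-V_1^{\pi,M}(s_1)+\sum_h\zeta^{(M,2)}_{h,s_h}(s_{h+1}),
\]
where the value functions are still those of $\rho$. Under $M$ its bets are martingale differences. A pathwise bound on its total score therefore bounds the expected usual regret. By Lemmas \ref{lem:app} and \ref{lem:bet}, it suffices to find, for each $\epsilon>0$ and each probability measure $w=(w_1,w_2)$ on $\Theta$, a plan with $\max_\tau\int\ell\,dw<\epsilon$.

If $w_2=0$, use Lemma \ref{lem:plan} and $G(\cC)=0$, with zero bets for type 2. Otherwise let $m=w_1(\cC)$. For $x=(h,s,a)$, define $\sigma_x$ by \eqref{eq:share} on $\Theta$, with each member using its own risk measure. For a policy $\pi$, let $W_{H+1}=0$ and
\[
W_h(s)=m\,r_h(s,\pi_h(s))+\sigma_{h,s,\pi_h(s)}(W_{h+1})\ \ge 0 .
\]
The proof of Lemma \ref{lem:plan} applies with the actions fixed by $\pi$ and the rewards multiplied by $m$. For each real $u<W_1(s_1)$, it gives a plan such that, for all $\tau$,
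\begin{equation}
\label{eq:two}
\int\ell\,dw<\int V_1^{*,M}(s_1)\,dw_1+\int\big(V_1^{*,M}-V_1^{\pi,M}\big)(s_1)\,dw_2-u .
\end{equation}

\paragraph{Step 3: choose the policy.}
Fix a model $M'$ in the support of $w_2$, with kernel $Q$. Suppose first that $P^M_x$ is not $w_2$-almost everywhere equal to $Q_x$. Then it is not almost everywhere constant, so two disjoint groups of type 2 have different average beliefs. A bet between these groups can be scaled without limit, and $\sigma_x\equiv\infty$.

In the remaining case, type 2 absorbs whatever type 1 does not take, at the prices $Q_x$. Enumerate the rational vectors, starting with $0$, and give each member of type 1 the vector among the first $j$ that maximizes $\rho(Y,P^M_x)-Q_xY$. Monotone convergence yields
\begin{equation}
\label{eq:book}
\sigma_x(X)\ge Q_xX+\int b(P^M_x,Q_x)\,dw_1 ,
\end{equation}
with the convention $0\cdot\infty=0$.

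In both cases $\sigma_x(X)\ge Q_xX$. Call $x$ reachable if some policy visits it with positive probability in $M'$. If $\sigma_x\equiv\infty$ at a reachable $x$, such a policy has $W_1(s_1)=\infty$, and \eqref{eq:two} finishes the proof.

Otherwise, at every reachable $x$, we have $P^M_x=Q_x$ for $w_2$-almost every $M$, and $b(P^M_x,Q_x)<\infty$ for $w_1$-almost every $M$. Let $\pi$ be optimal for $M'$. The second integral in \eqref{eq:two} vanishes. The first conclusion of \eqref{eq:C} and backward induction give $V_h^{*,M}\le V_h^{*,M'}$ at reachable states, for $w_1$-almost every $M$. So the first integral is at most $mV_1^{*,M'}(s_1)$. The second conclusion of \eqref{eq:C} and \eqref{eq:book} give
\[
\sigma_x(W_{h+1})\ge Q_xW_{h+1}+m\,b(Q_x,Q_x).
\]
Since $Q_xV+b(Q_x,Q_x)\ge\rho(V,Q_x)$ for all $V$, induction yields $W_h\ge mV_h^{*,M'}$ at reachable states. Take $u=mV_1^{*,M'}(s_1)-\epsilon$ in \eqref{eq:two}. \qed

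\section{Proof of the Regret Upper Bound (Theorem \ref{thm:upper})}
If $\iota>AK$, the claim follows from $J\ge0$. Assume $\iota\le AK$, so that $\eta H\le1/2$. Since $q_\theta\le H+1-h$ on $\Theta_h$, the quantities $I_h$, $\hat V_h$, $y_h$ and $g_\theta$ lie in $[0,H+1-h]$.

\paragraph{Step 1: bound one update.}
Let $\bE_w$ denote the average over $\theta\sim w_h$ before the update. By the definition of the index,
\[
\bE_wg_\theta\le\sum_{s,a}\ \sum_{\theta:f(s)=a}w_h(\theta)\big(q_\theta(s)-I_h(s,a)\big)_+\le\kappa SA .
\]
Suppose that $\hat V_h(s_h)>0$, and put $p=w_h(E)$. The constraint that defines $I_h(s_h,a_h)$ is then tight:
\[
\sum_{\theta\in E}w_h(\theta)\big(q_\theta(s_h)-\hat V_h(s_h)\big)=\kappa .
\]
Consequently $p\ge\kappa/H$. On $E$ we have $|y_h-q_\theta(s_h)|\le H$, so $\eta|\zeta_\theta|\le\eta H^2/\kappa=1/2$. Moreover,
\[
\bE_w\zeta_\theta=y_h-\hat V_h(s_h)-\frac\kappa p,\qquad 2\eta\,\bE_w\zeta_\theta^2\le\frac{2\eta H^2}p=\frac\kappa p .
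\]
Thus $\bE_w[\zeta_\theta+2\eta\zeta_\theta^2]\le y_h-\hat V_h(s_h)$. This also holds when $\hat V_h(s_h)=0$, because then $\zeta=0$. Using $e^z\le1+z+z^2$ for $z\le1$, we get
\[
\frac1\eta\log\bE_we^{\eta(g_\theta+\zeta_\theta)}
\le\bE_w\big[g_\theta+2\eta g_\theta^2+\zeta_\theta+2\eta\zeta_\theta^2\big]
\le2\kappa SA+y_h-\hat V_h(s_h).
\]
Within an episode, $\sum_h(y_h-\hat V_h(s_h))=\sum_hr_h-\hat V_1(s_1)$. Weights never exceed $1$, and $\log|\Theta_h|\le S\iota$. Therefore, for any fixed $\theta_h\in\Theta_h$ and on every path,
\begin{equation}
\label{eq:path}
\sum_{k,h}\big(g^k_{\theta_h}+\zeta^k_{\theta_h}\big)\le\frac{HS\iota}\eta+2\kappa SAHK+\sum_{k,h}r^k_h-\sum_k\hat V^k_1(s_1).
\end{equation}
The first two terms on the right sum to $4H^2S\sqrt{AK\iota}$.

\paragraph{Step 2: choose the true hypotheses.}
Let $\bar V_{H+1}=0$. Let $\bar V_h(s)$ be $\max_a\{r_h(s,a)+\rho_h^\flat(\bar V_{h+1},P_h(s,a))\}$ rounded down to $\Gamma_h$, and let $f_h(s)$ be a maximizer. Then $\bar V_1\ge V_1^\flat-H/K$. Take $\theta_h=(\bar V_h,\bar V_{h+1},f_h)$.

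In a given episode, put $d_h=\max_s(\bar V_h(s)-\hat V_h(s))_+$. Then $q_{\theta_h}=\bar V_h-d_{h+1}$, so $g_{\theta_h}\ge d_h-d_{h+1}$. As $d_{H+1}=0$,
\begin{equation}
\label{eq:credit}
\sum_hg_{\theta_h}\ge\bar V_1(s_1)-\hat V_1(s_1).
\end{equation}
As a function of the next state, $\zeta_{\theta_h}$ is either zero or $\xi/p$. In the latter case $a_h=f_h(s_h)$ and
\[
\xi=r_h(s_h,a_h)+\hat V_{h+1}+d_{h+1}-\bar V_h(s_h)\ \ge\ r_h(s_h,a_h)+\bar V_{h+1}-\bar V_h(s_h).
\]
Hence $\rho_h^\flat(\xi,P_h(s_h,a_h))\ge0$. Since $1/p\ge1$, the definition of $\rho^\flat_h$ gives $\rho_h(\xi/p,P_h(s_h,a_h))\ge0$.

\paragraph{Step 3: putting together.}
By \eqref{eq:path} and \eqref{eq:credit}, every path satisfies
\[
\sum_{k,h}r^k_h\ge KV_1^\flat(s_1)-H-4H^2S\sqrt{AK\iota}+\sum_{k,h}\zeta^k_{\theta_h}.
\]
Apply Lemma \ref{lem:bet}. \qed

\section{Proofs of Regret Lower Bounds}
\subsection{Proof of Theorem \ref{thm:concave}}
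\paragraph{Step 1: $G_A\le D$.}
Restricting an MDP to an optimal policy leaves $V^*$ unchanged and cannot increase $V^\flat$. So $V_1^*(s_1)-V_1^\flat(s_1)\le D$ for every MDP. Theorems \ref{thm:minimax} and \ref{thm:upper} give $G_A\le D$.

\paragraph{Step 2: construction of the hard class.}
Fix an MDP with one action, kernel $P$ and values $V^*,V^\flat$. Let $t=\sqrt A$, and define $U_{H+1}=0$ and
\[
U_h(s)=r_h(s)+\rho_h(tU_{h+1},P_h(s))/t .
\]
The maps $Y\mapsto\rho_h(tY,P)/t$ are $1$-Lipschitz and converge to $\rho_h^\flat(\cdot,P)$. Hence $U_1\to V_1^\flat$ as $A\to\infty$.

Let $Q=Q_h(s)$ be a supergradient of $\rho_h(\cdot,P_h(s))$ at $tU_{h+1}$. Then
\[
\rho_h(Y,P_h(s))\le QY+e\ \text{ for all }Y,\qquad e=\rho_h(tU_{h+1},P_h(s))-tQU_{h+1}.
\]
Translation invariance and monotonicity force $Q$ to be a probability vector, so $e\le tH$. Taking $Y=0$ gives $e\ge0$, that is, $r_h(s)+QU_{h+1}\le U_h(s)$.

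For $i\in\{1,\dots,A\}$, let $M_i$ be the MDP in which action $i$ has kernel $P$, all other actions have kernel $Q$, and all actions pay $r_h(s)$. Its optimal value is at least $V_1^*(s_1)$.

\paragraph{Step 3: bound the syndicate.}
Let $w$ be the law of $M_i$ for uniform $i$. Each action has kernel $Q$ in $A-1$ of the $A$ models. Lemma \ref{lem:mean} and the supergradient inequality give $\sigma^w_{h,s,a}(X)\le Q_h(s)X+tH/A$. Thus $W_1^w\le U_1+H^2/\sqrt A$, and
\[
\liminf_{A\to\infty}G_A\ge V_1^*(s_1)-V_1^\flat(s_1).
\]
Taking the supremum over the one-action MDP proves that $G_A\to D$.

A coherent $\rho$ is learnable by Theorem \ref{thm:upper}. If $\rho$ is concave and not coherent, then $\rho^\flat(X,P)<\rho(X,P)$ for some $X,P$. The gamble MDP with only its risky action shows that $D>0$ for some $S$ and $H$. So $\rho$ is not learnable. \qed

\subsection{Proof of Theorem \ref{thm:neutral}}
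\paragraph{Step 1: every distribution is a worst case.}
\begin{lemma}
\label{lem:onto}
Let $\rho$ be coherent. For every vector $V$ and probability vector $P'$, there is a probability vector $P$ such that $\rho(Y,P)\le P'Y$ for all $Y$, with equality at $Y=V$.
\end{lemma}
\begin{proof}
We use the excess-demand argument of \citet{gale}. Let $F(P)$ be the superdifferential of $\rho(\cdot,P)$ at $V$. It is nonempty and convex. By homogeneity, it consists of the vectors $Q$ such that $\rho(Y,P)\le QY$ for all $Y$, with equality at $V$. Its graph is closed by \eqref{eq:cont}. Testing with constants and unit vectors shows that each $Q\in F(P)$ is a probability vector. Testing with negative unit vectors shows that $Q$ vanishes outside the support of $P$.

By Kakutani's theorem, the correspondence
\[
(P,Q)\mapsto\Big(\arg\max_{\tilde P}\ \tilde P(P'-Q)\Big)\times F(P)
\]
on pairs of probability vectors has a fixed point $(P,Q)$. The coordinates of $z=P'-Q$ sum to zero, so $\max z\ge0$. On the support of $P$ we have $z=\max z\ge0$. Outside it, $Q=0$ and again $z\ge0$. Hence $z=0$ and $P'\in F(P)$.
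\end{proof}

\paragraph{Step 2: construction of the hard instance.}
Let $V'_h$ be the risk-neutral optimal values of $M'$. Define $M$ by applying Lemma \ref{lem:onto} to $\rho_h$, $V'_{h+1}$ and $P'_h(s,a)$ at each $(h,s,a)$ with $h<H$. The equality in the lemma gives $V_h^{*,M}=V'_h$ by backward induction. The inequality and Lemma \ref{lem:dom} give $J(\alg,M,K)\le\bE_{\alg,M'}\sum_{k,h}r^k_h$. This proves \eqref{eq:neutral}.

\paragraph{Step 3: the two regrets conflict.}
If $\rho$ is not the mean, Lemma \ref{lem:mean} provides $X$ and $Q$ with $2\Delta\triangleq QX-\rho(X,Q)>0$. By homogeneity and translation invariance we may take $X\in[0,1]^n$. Let $M'=M(X,QX-\Delta,Q)$ with $H=2$, and let $N$ be the expected number of risky plays in $M'$. The expected usual regret in $M'$ is $N\Delta$. The right side of \eqref{eq:neutral} is $(K-N)\Delta$. Their sum is $\Delta K$. \qed

\end{document}
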